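# The Price of Thresholding: Exact Limits of Group Bounds for Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

A verifier can bound a weighted sum of attention probabilities by splitting it into group probabilities and bounding each one. Threshold-Mass CROWN does this with nested groups determined by the coefficients. We ask how much the split itself loses when the group bounds are chosen optimally, and we answer exactly. Relative to the best affine bound on the whole sum, the worst-case loss is $1/e$ of the coefficient range. If $m$ thresholds are bounded jointly, it is $1/M(m)$, where $M(m)$ is the expected number of uniform variables on $[0,1]$ needed for their sum to exceed $m$. No other choice of groups improves these constants, while bounds on individual tokens can lose the entire range. Constant bounds behave differently: single thresholds lose at most $1/4$, and pairs of thresholds are exact. The affine loss also survives search. We construct rows for which one closed-form inequality proves a property, but branch-and-bound with threshold bounds needs exponentially many subdomains.

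## 1 Introduction

A transformer verifier replaces attention by inequalities that are easier to propagate. At each attention row it receives a coefficient vector $c$ and a box of possible scores. It needs an affine function of the scores that stays below $c^\top\mathrm{softmax}(s)$ on that box.

Threshold-Mass CROWN (Anonymous, 2026) builds this function in two steps. It first writes the objective as a combination of threshold masses, each the total attention on tokens whose coefficients exceed a cutoff. It then bounds every mass separately, using tangents, chords and a sigmoid line. The second step can be refined in many ways. The first step is an identity, so it may appear to cost nothing. However, different masses have different worst cases, and separate bounds pay for all of them.

We ask how large this cost can be. The answer limits every future improvement to the group bounds. It also tells us whether a verifier should look for other groups, or bound several thresholds together.

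We show that the worst-case loss for each coefficient vector is the value of a finite game about rounding its entries upward. Solving the game gives a sequence of sharp constants:
$$\frac1e,\qquad \frac1{e^2-e},\qquad \frac1{e^3-2e^2+e/2},\qquad\dots$$
Thresholds attain each constant, and arbitrary groups do no better in the worst case. The bound that reveals the loss is itself inexpensive: it takes linear time and requires no sorting.

For constant bounds, two thresholds at a time already give the exact answer. For affine bounds, no fixed number suffices, even on arbitrarily narrow boxes. Retaining score dependence, which is the purpose of Threshold-Mass, therefore also makes grouping more costly.

## 2 Related work

The question connects softmax relaxations, limits of convex verification, and extremal problems from probability.

**Attention bounds.** Wei et al. (2023) and Zhang et al. (2024) bound individual softmax outputs. Rezazadeh and Davoodi (2026) compute the best constant bound on a score box by sorting; see also Ataei (2026). Proposition A.10 of Anonymous (2026) is the closest earlier result. It says when constant threshold bounds equal that optimum. It does not measure the gap or treat affine bounds.

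**Relaxation barriers.** Salman et al. (2019) study the limits of optimal single-neuron relaxations. Mao et al. (2026) prove that multi-neuron relaxations remain incomplete when composed across layers. Our barrier arises inside one softmax operation, and we determine its size.

**Prophet inequalities and inspection games.** The constants $1/4$ and $1/e$ occur in the prophet inequalities of Hill and Kertz (1981; 1983) for independent and dependent sequences, respectively. Gallego and Berbeglia (2022) prove a factor-two prophet inequality for multinomial logit choice. Theorem 3.5 refines it and extends it to score boxes. The continuous form of our rounding game is an inspection game solved by Diamond (1982). That solution is his; our contribution is to show that the game exactly describes affine attention bounds.

## 3 The price of thresholding: from attention groups to a rounding game

We first define the bounds being compared. A three-token example then shows the loss, and two theorems determine it. The last subsection treats constant bounds. Appendices A and B contain the proofs.

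### 3.1 The local comparison

Write $p(s)=\mathrm{softmax}(s)$ and $F_f(s)=f^\top p(s)$ for $f\in\mathbb R^K$. Let $\mathcal B=[\ell,u]$ be a finite score box, and let $\mathcal S\subseteq\mathcal B$ be the nonempty compact set of reachable scores. A *plane for $f$* is an affine function $g$ with $g\le F_f$ on $\mathcal B$. Its *completed value* is $\min_{\mathcal S}g$, the bound obtained by exact propagation to the input.

We sort and rescale the nonconstant objective so that
$$0=c_1\le c_2\le\dots\le c_K=1.$$
All losses are thus fractions of the coefficient range. With $H_k=\{k+1,\dots,K\}$, the threshold decomposition is
$$F_c=\sum_{k=1}^{K-1}(c_{k+1}-c_k)\,q_k,\qquad q_k=\sum_{j\in H_k}p_j. \tag{1}$$

A *group bound of order $m$* is a finite sum $\sum_i g^i$, where $g^i$ is a plane for $f^i$, $\sum_i f^i=c$, and each $f^i$ has at most $m+1$ distinct entries. It is a *threshold bound of order $m$* if each $f^i$ is also a nondecreasing function of $c$. Each piece then bounds a combination of at most $m$ threshold masses.

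Threshold-Mass CROWN returns a threshold bound of order one. So does any method that inserts other valid planes into (1). Group bounds of order one may use all $2^K$ subsets of tokens at once.

Let $T_m$ and $G_m$ be the suprema of the completed values of threshold and group bounds of order $m$. Let $J$ be the supremum over all planes for $c$. Then
$$T_m\le G_m\le J\le\min_{\mathcal S}F_c .$$
The difference $J-T_m$ is the loss caused by thresholding alone.

### 3.2 A plane that uses no groups

Our comparisons use a consequence of Jensen's inequality. Write $\mathrm{LSE}(s)=\log\sum_je^{s_j}$, and let $\mathrm{Ent}$ denote Shannon entropy.

**Lemma 3.1 (An entropy plane).** *For every $R>0$, probability vector $\lambda$ and $s\le u$,*
$$F_c(s)\ge\frac{\lambda^\top s+\mathrm{Ent}(\lambda)-\mathrm{LSE}(u-Rc)}{R}. \tag{2}$$

An informal example shows how this plane can beat (1). Take $c=(0,\frac12,1)$ and $u=(0,R/2,R)$, with $R$ large. Make the lower limits so negative that a plane gains little from $s_1$ or $s_2$. Suppose the smallest reachable $s_3$ is a little below $R/2$. Lemma 3.1 gives $F_c\ge(s_3-\log3)/R\approx\frac12$.

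A plane for $q_2=p_3$ must allow token 2 to beat token 3 at that score, so it gives about zero. A plane for $q_1=p_2+p_3$ must allow token 1 to win when $s_3$ is a little below zero. It is also at most one when $s_3=R$, so it gives at most about $\frac12$ halfway between. Substitution in (1) yields about $\frac14$.

### 3.3 The loss for a given coefficient vector

The two thresholds in the example correspond to rounding $c$ up to $(0,1,1)$ or to $(\frac12,\frac12,1)$. A fair choice between them overestimates each of the first two entries by $\frac14$ on average. This is the loss found above.

In general, let $\mathcal R_m(c)$ be the finite set of nondecreasing vectors $r\ge c$ with at most $m+1$ distinct entries, all taken from $c$. Define
$$\gamma_m(c)=\min_{r\in\operatorname{conv}\mathcal R_m(c)}\ \max_j\,(r_j-c_j)=\max_{\pi}\ \min_{r\in\mathcal R_m(c)}\pi^\top(r-c). \tag{3}$$
Here $\pi$ ranges over probability vectors, and the equality is the minimax theorem.

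**Theorem 3.2 (Exact loss for each objective).** *For every $c$ and $m\ge1$,*
$$\sup_{\mathcal B,\mathcal S}\,(J-T_m)=\sup_{\mathcal B,\mathcal S}\,(J-G_m)=\gamma_m(c).$$
*More precisely, if $g$ is any plane for $c$, then $g-\gamma_m(c)$ is a threshold bound of order $m$. Both suprema are unchanged if $J$ uses only the planes in (2).*

The guarantee preserves the slope of $g$. It therefore also applies when planes from several rows are added before propagation, with the losses adding across rows.

### 3.4 The loss over all coefficient vectors

For $\tau\ge0$, let $M(\tau)$ be the expected number of independent uniform variables on $[0,1]$ needed for their sum to exceed $\tau$. This classical renewal function satisfies
$$M(m)=\sum_{k=0}^{m-1}\frac{(-1)^k(m-k)^k}{k!}\,e^{m-k},\qquad 2m<M(m)<2m+2. \tag{4}$$
The inequalities follow from Wald's identity.

**Theorem 3.3 (The price of thresholding).** *For every $m\ge1$,*
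$$\sup_{K,c}\gamma_m(c)=\Gamma_m:=\frac1{M(m)}.$$
*Equally spaced coefficients come within $1/(K-1)$ of this supremum. For $m=1$ and fixed $K\ge3$,*
$$\max_c\gamma_1(c)=\Big(\frac{K-2}{K-1}\Big)^{K-1}.$$

Short rows already approach $1/e\approx0.368$. The benchmark models of Anonymous (2026) have 5 and 17 tokens, for which the formula gives $0.316$ and $0.356$.

The theorem also establishes an advantage of threshold masses. Bounds on individual probabilities admit no comparable guarantee, even if several are treated together.

**Proposition 3.4 (Token bounds can lose the whole range).** *Fix $b\ge1$, and require each piece $f^i$ to be constant outside a set of at most $b$ tokens. The supremum of the loss relative to $J$, over all rows, is one.*

### 3.5 Why constant bounds behave differently

Now require every plane to be constant. The joint optimum and the threshold bound become
$$V=\min_{\mathcal B}F_c,\qquad C=\sum_k(c_{k+1}-c_k)\min_{\mathcal B}q_k .$$

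**Theorem 3.5 (Constant bounds).** *Suppose every side of $\mathcal B$ has length at most $w$.*

1. *No group bound of order one with constant planes exceeds $C$.*
2. *$V-C\le V(1-V)\tanh(w/4)$. Three tokens attain equality for every $V\in(0,1)$ and $w\ge0$.*
3. *A threshold bound of order two with constant planes equals $V$.*

| Order | Constant planes | Affine planes |
|---|---|---|
| $1$ | $1/4$ | $1/e\approx0.368$ |
| $2$ | $0$ | $\approx0.214$ |
| $3$ | $0$ | $\approx0.150$ |
| $m\ge2$ | $0$ | $1/M(m)$ |

*Table 1: Sharp worst-case loss relative to the best joint bound of the same kind.*

A constant is limited by one worst vertex, and suitably paired thresholds share that vertex. A plane's value at $s$ is limited by every distribution on the box with mean $s$. Different pieces can be limited by different distributions.

## 4 Consequences for a verifier

A verifier may try to avoid the loss by tightening its score ranges or splitting its input domain. This section examines both responses. Appendix C contains the proofs.

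**Narrow score ranges.** Tighter ranges reduce the loss, but in the worst case it remains of the same order as the linearization error itself.

**Proposition 4.1 (No order is exact on narrow boxes).** *For each $m$ there is $\kappa_m>0$ such that, for $0<w\le1$, the worst-case values of $J-T_m$ and $J-G_m$ on boxes with sides at most $w$ lie in $[\kappa_mw^2,\ w^2/4]$. The lower bound needs only $m+2$ tokens.*

**Input splitting.** The full constant $\Gamma_m$ survives until the search has exponential size. This holds with an $\ell_\infty$ input domain, exact score ranges and exact propagation.

**Theorem 4.2 (The loss survives branching).** *Fix $m\ge1$ and $\varepsilon>0$, and put $v=1-m\Gamma_m$. There are constants $N,w,\delta>0$ such that, for every $n\ge1$, some row with $K=4Nn$ tokens has the following properties.*

1. *Its scores are polynomials of degree at most two on $[-1,1]^{2Nn}$, with ranges of length at most $w$.*
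2. *One plane of the form (2) has completed value at least $v-\varepsilon$.*
3. *Every cover of the input cube by fewer than $2^{\delta n}$ sub-boxes includes one on which $T_m\le v-\Gamma_m+\varepsilon$, even with the exact score ranges of that sub-box.*

Thus any target strictly between these two values is certified by one linear-time plane, while threshold bounds of order $m$ need $2^{\Omega(K)}$ subdomains.

## 5 Limitations

The upper bounds concern optimally chosen planes. They do not show that the six-slope rule of Threshold-Mass CROWN achieves $1/e$, although the lower bounds apply to that rule. The sharp affine constants are approached on wide boxes, and we do not determine the best $\kappa_m$. Theorem 4.2 covers threshold bounds and axis-parallel input splits. All results use real arithmetic, and we have not measured the loss on trained models.

## 6 Conclusion

Threshold groups are optimal in the worst case for every coefficient vector. Bounding $m$ of them at a time loses $1/M(m)$ of the coefficient range in the worst case over all rows. Better group relaxations and subexponential input splitting cannot remove this loss. A verifier that needs to remove it must use inequalities that retain many coefficient values together, as the entropy plane does.

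## A Proofs for affine bounds

We prove the entropy inequality, establish both directions of Theorem 3.2, and solve the game. Every obstruction uses one observation. If $g$ is a plane for $f$ and $X$ is a random point of $\mathcal B$ with mean $s^0$, then
$$g(s^0)=\mathbb E\,g(X)\le f^\top\mathbb E\,p(X). \tag{5}$$

### A.1 The entropy plane

*Proof of Lemma 3.1.* Jensen's inequality gives
$$e^{-RF_c(s)}\le\sum_jp_j(s)e^{-Rc_j}=e^{\mathrm{LSE}(s-Rc)-\mathrm{LSE}(s)}.$$
Take logarithms, then use $s\le u$ and the Gibbs inequality $\mathrm{LSE}(s)\ge\lambda^\top s+\mathrm{Ent}(\lambda)$. ∎

### A.2 From roundings to threshold bounds

A plane for $c$ is also a plane for any $r\ge c$. We arrange the rounding error so that it can be bounded using thresholds too.

*Proof of the upper bound in Theorem 3.2.* Put $\gamma=\gamma_m(c)$. Among vectors $r\in\operatorname{conv}\mathcal R_m(c)$ with $r\le c+\gamma\mathbf1$, choose one with the largest coordinate sum. Write it as a convex combination $r=\sum_i\lambda_ir^i$ with positive weights, and set $d=r-c$.

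We claim that $d$ is nonincreasing. If $d_k<d_{k+1}$, then $d_k<\gamma$ and $r_k<r_{k+1}$. Some $r^i$ therefore has $r^i_k<r^i_{k+1}$. Raising its $k$th entry to $r^i_{k+1}$ gives another member of $\mathcal R_m(c)$. Moving a small weight to that member contradicts the choice of $r$.

Hence $0\le r_{k+1}-r_k\le c_{k+1}-c_k$. Each $r^i$, and also $d$, can jump only where $c$ jumps. We have
$$c=\sum_i\lambda_ir^i-d_1\mathbf1+\sum_{k<K}(d_k-d_{k+1})\mathbf1_{H_k}.$$
Every piece is a nondecreasing function of $c$ with at most $m+1$ values. Use the planes $\lambda_ig$, $-\gamma$ and $0$ for the three kinds of piece. Their sum is $g-\gamma$. ∎

### A.3 Realizing the game on a score box

Pieces may be large and cancel one another, so approximation errors cannot simply be added. The next lemma gives enough slack to absorb those errors for every piece. Write $d_{\rm TV}$ for half the $\ell_1$ distance.

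**Lemma A.1 (A distribution that groups cannot exclude).** *Let $\pi$ be a probability vector with $\pi^\top r\ge v$ for all $r\in\mathcal R_m(c)$. For $0<\eta<1$, put $\pi'=(1-\eta)\pi+\eta\mathbf1/K$, so that $c^\top\pi'\le c^\top\pi+\eta$. For every $f$ with at most $m+1$ distinct entries, there is a probability vector $\rho$ with $c^\top\rho\ge v-\eta$ such that every probability vector $\hat\rho$ satisfies*
$$d_{\rm TV}(\hat\rho,\rho)\le\eta/K\quad\Longrightarrow\quad f^\top\hat\rho\le f^\top\pi' .$$

*Proof.* Move the $\pi$-mass of each level set of $f$ to its last token, obtaining $\rho^0$. Then $f^\top\rho^0=f^\top\pi$. There are at most $m+1$ receiving tokens, including token $K$. Rounding $c$ up to their coefficients gives some $r\in\mathcal R_m(c)$. The mass of token $j$ moves to a coefficient at least $r_j$, so $c^\top\rho^0\ge v$.

Set $\rho=(1-\eta)\rho^0+\eta e_{j^*}$, where $j^*$ minimizes $f$. Then $c^\top\rho\ge v-\eta$, and
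$$f^\top\pi'-f^\top\rho=\eta\Big(\frac1K\sum_jf_j-\min f\Big)\ge\frac\eta K(\max f-\min f).$$
Finally, $f^\top(\hat\rho-\rho)\le(\max f-\min f)\,d_{\rm TV}(\hat\rho,\rho)$. ∎

*Proof of the lower bound in Theorem 3.2.* We may assume $\gamma_m(c)>0$. Let $\pi$ attain (3), put $v=c^\top\pi+\gamma_m(c)$, and fix $0<\eta<v$. Set $\delta=\eta/(2K)$ and $D=\log(K/\delta)$. For $R>0$, define
$$u_j=Rc_j,\qquad \ell_j=-D-\frac{R+D}{\delta},\qquad s^0=-D\mathbf1+R(v-\eta)e_K .$$
Take $\mathcal S=\{s\in\mathcal B:s_K\ge s_K^0\}$. Lemma 3.1 with $\lambda=e_K$ gives
$$J\ge v-\eta-(D+\log K)/R. \tag{6}$$

Fix a piece $f$ and take $\rho$ from Lemma A.1. Draw $I\sim\rho$ and set
$$Y_j=R\min(c_j,c_I)-D\,\mathbf1[j\ne I].$$
Then $Y\in\mathcal B$ and $p_I(Y)\ge1-Ke^{-D}=1-\delta$. Since $\mathbb EY_K\ge Rc^\top\rho-D$, every coordinate of $\mathbb EY-s^0$ lies in $[0,R+D]$. Consequently,
$$y=s^0-\frac{1-\delta}{\delta}(\mathbb EY-s^0)$$
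belongs to $\mathcal B$.

Using an independent coin, let $X=Y$ with probability $1-\delta$ and $X=y$ otherwise. Then $\mathbb EX=s^0$ and $d_{\rm TV}(\mathbb Ep(X),\rho)\le2\delta=\eta/K$. By (5) and Lemma A.1, every plane for $f$ is at most $f^\top\pi'$ at $s^0$.

Summing over the pieces gives $G_m\le c^\top\pi+\eta$. Subtract this from (6), let $R\to\infty$, and then let $\eta\to0$. ∎

*Proof of Proposition 3.4.* Let $c$ consist of $n$ zeros and $n$ ones, with $n>b$, and let $\pi$ be uniform on the zeros. Given a piece $f$, move all mass outside its exceptional tokens to a nonexceptional token with coefficient one. This gives $\rho^0$ with $f^\top\rho^0=f^\top\pi$ and $c^\top\rho^0\ge1-b/n$. The rest of Lemma A.1 and the construction above apply with $v=1-b/n$ and $c^\top\pi=0$. Let $n\to\infty$. The loss cannot exceed one, because $J\le1$ and the zero bound is available. ∎

### A.4 Solving the rounding game

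We include a proof of the continuous game's value (Diamond, 1982), together with the mean of its extremal distribution, which Theorem 4.2 needs. We work with depths $x_j=1-c_j$. These are rounded down to zero or to one of $m$ further levels.

Set $M(\tau)=0$ for $\tau<0$, and write $\Gamma=\Gamma_m$ and $h=\Gamma M$. Conditioning on the first uniform variable gives
$$h(\tau)=\Gamma+\int_{\tau-1}^{\tau}h(t)\,dt\qquad(\tau\ge0). \tag{7}$$
On $[0,m]$, the function $h$ is Lipschitz and increases from $\Gamma$ to one. At noninteger points there, $h'(\tau)=h(\tau)-h(\tau-1)$.

**Choosing the levels.** Let $U$ be uniform on $(0,1)$ and use the levels $h(U),\dots,h(U+m-1)$. A depth $h(\tau)$ is rounded to $h(\tau')$, where $\tau'$ is uniform on $(\tau-1,\tau]$. Its expected error is $\Gamma$ by (7). A depth below $\Gamma$ has smaller error. Raising each used level to the least depth assigned to it only reduces errors, and corresponds to a member of $\mathcal R_m(c)$. Hence $\gamma_m(c)\le\Gamma$.

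**Lemma A.2 (An extremal distribution).** *Let $c$ have equally spaced entries with spacing $\eta$. There is a probability vector $\pi$ with*
$$c^\top\pi\le1-(m+1)\Gamma,\qquad \pi^\top r\ge1-m\Gamma-\eta\quad\text{for all }r\in\mathcal R_m(c).$$

*Proof.* Let $\Lambda$ and $m-\Theta$ be independent variables on $[0,m]$, each with distribution function $h$. Put $x=h(\Theta)$, and write $\bar h(\tau)=h(m-\tau)=\Pr(\Theta\ge\tau)$ for $\tau\ge0$.

We first show that any $m$ levels give expected error at least $\Gamma$ for $x$. Since $x\ge\Gamma$, we may take the levels to be $h(\tau_1),\dots,h(\tau_m)$ with $\tau_i\in[0,m]$. Conditioning on $\Theta$ shows that the expected error equals
$$\Pr\big(\Lambda\le\Theta\text{ and }[\Lambda,\Theta]\text{ contains no }\tau_i\big). \tag{8}$$
Let $\Omega$ be the event $0\le\Theta-\Lambda<1$, and define
$$W(\tau)=\Pr(\Omega,\ \Lambda\le\tau\le\Theta)=\int_{[0,\tau]}\big(\bar h(\tau)-\bar h(t+1)\big)_+\,dh(t).$$
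This function is Lipschitz on $[0,m]$. At noninteger points,
$$W'(\tau)=\bar h'(\tau)\big(h(\tau)-h(\tau-1)\big)+h'(\tau)\big(\bar h(\tau)-\bar h(\tau+1)\big)=0,$$
because the two differences equal $h'(\tau)$ and $-\bar h'(\tau)$. Thus $W$ is constant.

By the union bound, (8) is at least $\Pr(\Omega)-mW$. Equality holds for $\tau_i=U+i-1$, for every $U\in(0,1)$. Indeed, these points meet every closed subinterval of $[0,m]$ of length at least one, and meet no shorter interval twice. Their error averages to $\Gamma$, so $\Pr(\Omega)-mW=\Gamma$.

Next we compute $\mathbb Ex$. By (7), the Laplace transform of $M$ is $\widehat M(z)=1/(z-1+e^{-z})$. It satisfies $\widehat M-\widehat M'=z\widehat M^2$, which means
$$(\tau+1)M(\tau)=\int_{[0,\tau]}M(\tau-t)\,dM(t).$$
Therefore $\mathbb Ex=\int_{[0,m]}h(m-t)\,dh(t)=(m+1)\Gamma$. Every nonnegative variable that is at most $x$ and has at most $m$ nonzero values consequently has mean at most $m\Gamma$.

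Round $x$ up to a multiple $x'$ of $\eta$, and let $\pi$ be the law of the index $I$ with $c_I=1-x'$. The first claim follows from $x'\ge x$. For $r\in\mathcal R_m(c)$, the variable $(1-r_I-\eta)_+$ is at most $x$ and has at most $m$ nonzero values. This proves the second claim. ∎

*Proof of Theorem 3.3.* The random levels and Lemma A.2 give the first two assertions. The remaining calculation is the one behind the constant of Hill and Kertz (1983).

For $m=1$, let $x$ be the depth of a token drawn from $\pi$, and put $a=\max_{t>0}t\Pr(x\ge t)$. The inner minimum in (3) is $\mathbb Ex-a$. We may assume $a>0$. Raising $x_1,\dots,x_{K-1}$ to at least $a$ does not decrease $\mathbb Ex$ and preserves $\Pr(x\ge t)\le a/t$. The tail-sum formula and the arithmetic–geometric mean inequality then give
$$\mathbb Ex-a\le a\sum_{k=1}^{K-2}\Big(1-\frac{x_{k+1}}{x_k}\Big)\le(K-2)\,a\big(1-a^{1/(K-2)}\big)\le\theta^{K-1},$$
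where $\theta=(K-2)/(K-1)$. Equality holds for $a=\theta^{K-2}$, with $x_k=\theta^{k-1}$ and $\Pr(x\ge x_k)=a/x_k$ for $k<K$. ∎

## B Proofs for constant bounds

We prove the three parts of Theorem 3.5 in order. A group's probability is smallest when its own scores are at their lower limits and all other scores are at their upper limits.

### B.1 Thresholds are the best single groups

We represent these minima by a random set, in the sense of Dempster (1967). Let $\xi_j$ be independent standard Gumbel variables, so that $\arg\max_j(s_j+\xi_j)$ has law $p(s)$. The set of possible winners is
$$\mathcal W=\{j:u_j+\xi_j\ge\max_i(\ell_i+\xi_i)\}.$$
It is contained in a group $H$ exactly when
$$\max_{j\notin H}(u_j+\xi_j)<\max_{i\in H}(\ell_i+\xi_i).$$
Hence $\Pr(\mathcal W\subseteq H)=\min_{\mathcal B}F_{\mathbf1_H}$. It follows that $\min_{\mathcal B}F_f=\mathbb E\min_{j\in\mathcal W}f_j$ whenever $f$ has at most two values. For any decomposition of order one,
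$$\sum_i\min_{\mathcal B}F_{f^i}=\mathbb E\sum_i\min_{j\in\mathcal W}f^i_j\le\mathbb E\min_{j\in\mathcal W}c_j .$$
For (1), the first token of $\mathcal W$ minimizes every piece, so equality holds. ∎

Thus $C$ is the value for an adversary who sees the noise before choosing the scores, and $V$ is the value for one who does not. Part 2 is a prophet inequality. With revenues $1-c$, it replaces the factor two of Gallego and Berbeglia (2022) by $1+V\tanh(w/4)$.

### B.2 The sharp loss at each width

Let $s^*_j=u_j$ if $c_j<V$, and $s^*_j=\ell_j$ otherwise. This vertex minimizes $\sum_j(c_j-V)e^{s_j}$, whose minimum is zero, so $F_c(s^*)=V$ (Rezazadeh and Davoodi, 2026). Write $P$ for the distribution $p(s^*)$, and put
$$\alpha=P(c\ge V),\qquad a(t)=P(c>t),\qquad b(t)=P(c\le t),\qquad\omega=e^w .$$
Let $\underline q(t)$ be the least attention on $\{c>t\}$, so that $C=\int_0^1\underline q(t)\,dt$.

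For $t\ge V$, its minimizer is obtained from $s^*$ by raising the scores with $V\le c_j\le t$. For $t<V$, it is obtained by lowering those with $t<c_j<V$. Each exponential changes by a factor of at most $\omega$. In the two cases, respectively,
$$\underline q(t)\ge\frac{a(t)}{1+(\omega-1)(\alpha-a(t))},\qquad 1-\underline q(t)\le\frac{b(t)}{1-(1-\omega^{-1})(1-\alpha-b(t))}.$$
The first fraction is convex in $a(t)$, and the second is concave in $b(t)$.

Since $c$ has mean $V$ under $P$, there is $z>0$ with
$$\int_V^1a(t)\,dt=\int_0^Vb(t)\,dt=V(1-V)z. \tag{9}$$
The averages of $a$ and $b$ on these intervals are $Vz$ and $(1-V)z$. Put $x=\alpha-Vz\ge0$ and $y=1-\alpha-(1-V)z\ge0$, so that $x+y+z=1$. Jensen's inequality gives
$$\frac{V-C}{V(1-V)}\le\frac z{z+x+y/\omega}-\frac z{z+\omega x+y}=\frac1{1+\nu}-\frac1{1+\omega\nu},$$
where $\nu=(x+y/\omega)/z$. The last expression has maximum $\tanh(w/4)$, attained at $\nu=\omega^{-1/2}$.

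For equality, take $c=(0,V,1)$, fix $s_1=\log(1-V)$ and $s_3=\log V$, and let $s_2\in[-w/2,w/2]$. Then $F_c\equiv V$ and $C=V-V(1-V)\tanh(w/4)$. ∎

### B.3 Pairs of thresholds are exact

We compare the probabilities of two disjoint groups, as in the theory of intervals of measures (DeRobertis and Hartigan, 1981). For $0\le t<V\le t'<1$, define
$$f^{t,t'}=b(t)\,\mathbf1[c>t']-a(t')\,\mathbf1[c\le t].$$
This is a nondecreasing function of $c$ with at most three values. The sum $\sum_jf_j^{t,t'}e^{s_j}$ is minimized at $s^*$, where it vanishes. Zero is therefore a plane for $f^{t,t'}$. By (9),
$$c=V\mathbf1+\frac1{V(1-V)z}\int_0^V\!\!\int_V^1f^{t,t'}\,dt'\,dt .$$
The integrand takes finitely many values, so this is a finite decomposition of order two with constant bound $V$. ∎

## C Proofs for narrow boxes and branching

The first proof compares second derivatives. The second repeats each token type so often that a limited number of splits has little effect.

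### C.1 Narrow boxes

*Proof of Proposition 4.1.* Differentiation gives
$$z^\top\nabla^2F_f(s)\,z=\sum_jp_j\,(f_j-p^\top f)\,(z_j-p^\top z)^2,\qquad p=p(s). \tag{10}$$
For a group indicator, this has absolute value at most $\|z\|_\infty^2$. The midpoint tangent of $q_k$ therefore has error at most $w^2/8$. Lower each tangent by that amount and substitute in (1). This gives $J-T_1\le w^2/4$, which implies the upper bounds.

For the lower bound, take $K=m+2$; we normalize $c$ at the end. Put $c_j=j-1$ for $j\ge2$, and define
$$A=\sum_{j\ge2}c_j,\qquad B=\sum_{j\ge2}\frac1{c_j},\qquad c_1=-\sqrt{A/B},\qquad p^0\propto(\sqrt{AB},1,\dots,1).$$
Here $p^0$ is a probability vector. Let $\zeta_j=1/(2c_j)$. Both $c$ and $\zeta$ are orthogonal to $p^0$, and $\|\zeta\|_\infty\le\frac12$. With $s^0=\log p^0$ and $r=w/2$, take
$$\mathcal B=s^0+[-r,r]^K,\qquad \mathcal S=\{s^0+x\mathbf1:|x|\le r\}.$$

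For $f,z\perp p^0$, expression (10) at $s^0$ equals $Q_f(z)=\sum_jp_j^0f_jz_j^2$. We have $Q_c(\zeta)=0$ and $Q_c(z+t\zeta)=Q_c(z)$. Choosing $t$ to cancel $z_1$ shows that $Q_c(z)\ge0$. Thus $\nabla^2F_c(s^0)$ is positive semidefinite. The tangent at $s^0$ vanishes on $\mathcal S$, so $J\ge-O(r^3)$.

Let $Z=\{z\in[-1,1]^K:z\perp p^0\}$, and consider $f\perp p^0$ with at most $m+1$ values. If $\zeta$ minimizes $Q_f$ on $Z$, stationarity makes $f_j\zeta_j$ independent of $j$. Then $f$ is a multiple of $c$, which has $m+2$ values, so $f=0$. Compactness and homogeneity give $\kappa>0$ such that
$$\min_ZQ_f\le Q_f(\zeta)-\kappa\|f\|_\infty$$
for all such $f$. Apply (5) to $X=s^0\pm rz$, with a fair sign and a minimizing $z$. The Taylor remainder is $O(r^3\|f\|_\infty)$, uniformly in $f$. For small $r$, every plane $g$ for $f$ thus satisfies
$$g(s^0)\le\tfrac12r^2Q_f(\zeta)-\tfrac14\kappa r^2\|f\|_\infty .$$

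In a group bound, subtract the constant $(p^0)^\top f^i$ from each piece and its plane. These constants sum to zero. Summing the last inequality gives $G_m\le-\kappa r^2\|c\|_\infty/4$. After normalization, this proves the claim for small $w$. The worst-case loss is nondecreasing in $w$, so decreasing $\kappa_m$ covers all $w\le1$. ∎

### C.2 Branching

*Proof of Theorem 4.2.* By (4), $\frac14<m\Gamma_m<\frac12$. Choose $N$ so that $\eta=1/(N-1)$ satisfies $3\eta\le\varepsilon$ and $\beta:=m\Gamma_m+2\eta<\frac12$. Choose $D$, then $R$, then $0<\delta\le\frac12$, so that
$$R\ge\frac{D+\log N}{\eta}\ge2D,\qquad 4Ne^{-D}+4\delta e^R\le\frac\eta N. \tag{11}$$

**Constructing the row.** There are $N$ token types, with coefficients $c_j=(j-1)\eta$. Each type has $n$ blocks. A block has its own two inputs $x,y\in[-1,1]$ and four tokens. For type $j<N$, their scores are
$$Rc_j-(R+D)(1\pm x),\qquad Rc_j-(R+D)(1\pm y).$$
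For type $N$, their scores are given by the four sign choices in
$$R-(R+D/\beta)\,\phi(\pm x,\pm y),\qquad \phi(x,y)=\beta+\frac{x+y}4+\Big(\frac12-\beta\Big)xy .$$
The corner values of $\phi$ are $0$, $1$ and $2\beta-\frac12$, so its range is $[0,1]$. Every token of type $j$ therefore has upper limit $Rc_j$. The score ranges do not depend on $n$, which proves part 1.

The four scores in a block of type $N$ always average to $R(1-\beta)-D$. Apply Lemma 3.1 with $\lambda$ uniform on that type. The completed value is
$$1-\beta-\frac{D+\log N}R\ge v-3\eta,$$
which proves part 2.

**Finding a large sub-box.** In a cover by fewer than $2^{\delta n}$ sub-boxes, one contains more than $2^{2Nn-\delta n}$ vertices of the input cube. Fewer than $\delta n$ of its coordinate intervals differ from $[-1,1]$. Call a block *intact* if both its inputs retain the full interval. Each type has at least $n/2$ intact blocks. Let $s^0$ be the score vector at the center of this sub-box.

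**Bounding its threshold planes.** Apply Lemmas A.2 and A.1 to the $N$ types. They give a distribution $\pi'$ with $c^\top\pi'\le v-\Gamma_m+\eta$. A piece $f$ of a threshold bound is constant on each type. Lemma A.1 supplies a corresponding $\rho$ with $c^\top\rho\ge1-\beta$. Put $\theta=(1-\beta)/(c^\top\rho)\in[\frac12,1]$.

Draw $I\sim\rho$, and form $X$ from $s^0$ by two changes.

- Set all intact scores of type $N$ to $\theta Rc_I-D$.
- If $I<N$, give all intact blocks of type $I$ their scores at $x=y=\pm1$, using an independent fair sign.

Then $X$ lies in the exact score box of the sub-box, and $\mathbb EX=s^0$.

If $I<N$, at least $n$ tokens of type $I$ have score $Rc_I\ge0$, while intact tokens of other types have scores at most $Rc_I-D$. If $I=N$, at least $n$ tokens of that type have score $\theta R-D\ge0$, while intact tokens of other types have scores at most $-D$. At most $4\delta n$ tokens are not intact, and their scores are at most $R$.

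In both cases, the attention outside type $I$ is at most $4Ne^{-D}+4\delta e^R$. By (11), the expected attention on the types is within total variation $\eta/N$ of $\rho$. Equation (5) and Lemma A.1 show that every plane for $f$ is at most $f^\top\pi'$ at $s^0$. Since $s^0$ is reachable in the sub-box, summing over the pieces gives $T_m\le v-\Gamma_m+\eta$. This proves part 3. ∎
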